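# A short proof of the bound on deviation from additivity in homogeneous substitution models

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Under a homogeneous substitution model, a distance formula is a function Δ of evolutionary time. Doerr, Gronau, Moran and Yavneh measured its systematic error on an interval [t₀, t₁] by its *deviation from additivity*. For increasing, twice continuously differentiable Δ, they bounded this deviation by (t₁ − t₀)²F/(16A). Here F is the maximum of |Δ″| and A > 0 is the slope of the chord of Δ over the interval.

**Results:** We prove this bound, with the same constant, by one comparison of two averages of Δ′. The proof needs only that A > 0 and that Δ′ is F-Lipschitz. We also give a short proof of the accompanying tightness result: if a continuous nondecreasing Δ with A > 0 stays on one side of its chord, then a vertical shift of the chord attains the deviation.

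**Conclusions:** The upper bound requires neither the error theorem for polynomial interpolation nor an analysis of where Δ crosses its chord. The tightness result requires no case distinctions.

**Keywords:** Phylogenetic reconstruction, Substitution rate functions, Deviation from additivity, Integral means

## Introduction

Distance-based methods infer an evolutionary tree from estimates of the distances between its leaves. Atteson [1] showed that Neighbor Joining recovers a binary tree whenever the input is uniformly close enough to the tree's metric. A distance formula derived from the wrong substitution model need not meet this requirement even on unlimited data, since its value is typically a nonlinear function of evolutionary time.

Several studies have examined this nonlinearity. Susko, Inagaki and Roger [2] described the inconsistency caused by concave and convex distortions, and McTavish, Steel and Holder [3] extended their results. In the other direction, Doerr et al. [4] showed that a mild distortion is harmless on trees whose edges are not too short. Their main analytic result, stated as Lemma 2.8 of [4], bounds the deviation from additivity of a function in terms of its second derivative. Their Lemma 2.7 converts this into a guarantee of consistency, and their Lemma 2.9 determines the deviation when the function does not cross its chord.

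The proof of the bound in [4], the only published one we know of, treats the positive and negative interpolation errors separately. It surrounds a point of each extreme error by a maximal interval of constant sign. It then observes that the two intervals are disjoint and share the original interpolant, applies the error theorem for polynomial interpolation on each, and combines their squared lengths.

In this paper we estimate directly the difference between the errors at two arbitrary points. This takes the fundamental theorem of calculus and the triangle inequality, and replaces all the steps just listed. We also include proofs of the consistency and tightness lemmas, so no result of [4] is assumed. The analysis of stochastic noise and the experiments in [4] are outside our scope.

The comparison of averages that we use belongs to the literature on Ostrowski's inequality [5]. Barnett, Cerone, Dragomir and Fink [6] and Matić and Pečarić [7] bounded the difference between the means of a Lipschitz function over an interval and over a subinterval; see also [8]. The first inequality in (3) below is a weak form of their bound, applied to Δ′, and we do not claim it as new.ᵃ Our contribution is the observation that this weak form, which has a one-line proof, already gives the bound of [4] with its optimal constant.

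Section "Background" fixes the definitions. Section "Bounding the deviation from additivity" proves the main result and applies it to the Jukes-Cantor formula. The Appendix treats tightness.

## Background

The definitions in this section are those of [4].

### Homogeneous models and substitution rate functions

A *homogeneous substitution model* consists of the transition matrices $e^{t\mathbf R}$, $t>0$, for a fixed rate matrix $\mathbf R$. A *substitution rate (SR) function* assigns a nonnegative number to each of these matrices, continuously. We regard it as a function $\Delta(t)$ of the time $t$.

A *model tree* $T$ has a positive time on each edge. We write $t_{ij}$ for the total time on the path between leaves $i$ and $j$. An edge is *internal* if it does not meet a leaf, and we assume that $T$ has such an edge.

### Near-additivity and consistency

A metric $D$ on the leaves is *$T$-additive* if it is the path metric of some positive weighting of the edges of $T$. A mapping $D^\star=aD+b$, with $D$ $T$-additive, $a>0$ and $b\in\mathbb R$, is *affine-additive*. Its internal edge weights are $a$ times those of $D$, and the least of them is denoted by $w_{\min}(D^\star)$.

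**Definition 1** (Consistency). *An SR function $\Delta$ is consistent with respect to $T$ if some affine-additive $D^\star$ satisfies*

$$|\Delta(t_{ij})-D^\star(i,j)|<\tfrac12\,w_{\min}(D^\star)\qquad\text{for all leaves } i\ne j.$$

This is Atteson's condition of near-additivity [1], up to an affine change of scale.

## Bounding the deviation from additivity

Fix times $t_0<t_1$, and let $L=t_1-t_0$.

**Definition 2** (Deviation from additivity [4]). *The deviation from additivity of $\Delta$ in $[t_0,t_1]$ is*

$$\operatorname{dev}(\Delta,[t_0,t_1])=\inf_{a>0,\;b\in\mathbb R}\ \max_{t\in[t_0,t_1]}\frac{|\Delta(t)-at-b|}{a}. \tag{1}$$

The following lemma explains why one wants to bound this quantity. It is Lemma 2.7 of [4], and the argument is theirs.ᵇ

**Lemma 3.** *Let $T$ be a tree in a homogeneous model, with all inter-leaf times in $[t_0,t_1]$ and with shortest internal edge of length $t_{\min}$. If $\operatorname{dev}(\Delta,[t_0,t_1])<\frac12t_{\min}$, then $\Delta$ is consistent with respect to $T$.*

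*Proof.* By (1), there are $a>0$ and $b$ with $|\Delta(t)-at-b|<\frac12at_{\min}$ on $[t_0,t_1]$. The mapping $D^\star(i,j)=at_{ij}+b$ has $w_{\min}(D^\star)=at_{\min}$, so it satisfies Definition 1. □

Let $At+B$ be the *chord* of $\Delta$, that is, the affine function that agrees with $\Delta$ at $t_0$ and $t_1$. Its slope is $A=(\Delta(t_1)-\Delta(t_0))/L$. Write

$$g(t)=\Delta(t)-At-B,$$

and let $g_{\max}$ and $g_{\min}$ be the extreme values of $g$ on $[t_0,t_1]$.

**Theorem 4.** *Suppose that $A>0$, and that $\Delta$ is differentiable on $[t_0,t_1]$ with $|\Delta'(x)-\Delta'(y)|\le F|x-y|$ there. Then*

$$\operatorname{dev}(\Delta,[t_0,t_1])\ \le\ \frac{g_{\max}-g_{\min}}{2A}\ \le\ \frac{(t_1-t_0)^2F}{16A}. \tag{2}$$

If $\Delta$ is twice continuously differentiable, the mean value theorem allows us to take $F=\max_{[t_0,t_1]}|\Delta''|$. Theorem 4 therefore contains Lemma 2.8 of [4] in full.ᶜ

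*Proof.* Let $t_0\le u\le v\le t_1$ and $\ell=v-u$. Traverse $[u,v]$ and $[t_0,t_1]$ simultaneously, by setting

$$x_s=(1-s)u+sv,\qquad y_s=(1-s)t_0+st_1\qquad(0\le s\le1).$$

Then $\Delta(v)-\Delta(u)=\ell\int_0^1\Delta'(x_s)\,ds$ and $A=\int_0^1\Delta'(y_s)\,ds$. Also $|x_s-y_s|\le(1-s)(u-t_0)+s(t_1-v)$, and the right side has integral $(L-\ell)/2$. Hence

$$|g(v)-g(u)|=\ell\left|\int_0^1\bigl(\Delta'(x_s)-\Delta'(y_s)\bigr)\,ds\right|\ \le\ \frac{F\,\ell(L-\ell)}{2}\ \le\ \frac{FL^2}{8}. \tag{3}$$

Thus $g_{\max}-g_{\min}\le FL^2/8$. With $b^*=B+\frac12(g_{\max}+g_{\min})$, the line $At+b^*$ differs from $\Delta$ by at most $\frac12(g_{\max}-g_{\min})$. Taking $a=A$ and $b=b^*$ in (1) gives (2). □

**Note.** The Appendix shows that the first inequality in (2) is an equality when $\Delta$ is nondecreasing and stays on one side of its chord. This covers nondecreasing functions that are convex or concave. For $\Delta(t)=t^2$ we have $F=2$ and $g(t)=(t-t_0)(t-t_1)$, so $g_{\max}-g_{\min}=L^2/4$. Both inequalities in (2) are then equalities, and the constant $1/16$ cannot be improved.

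Combining Lemma 3 with Theorem 4 gives the consistency criterion.

**Corollary 5.** *Let $\Delta$ satisfy the hypotheses of Theorem 4. Then $\Delta$ is consistent with respect to every tree in the homogeneous model whose inter-leaf times lie in $[t_0,t_1]$ and whose internal edges are all longer than $L^2F/(8A)$.*

### The Jukes-Cantor formula under Kimura's model

We illustrate the criterion on the case studied in [4]. Consider a homogeneous submodel of Kimura's two-parameter model [9] with transition-transversion ratio $R>\frac12$, and put $\rho=(2R-1)/(R+1)$. The Jukes-Cantor formula [10] becomes

$$\Delta_{\rm JC}(t)=\frac{3t}{2(R+1)}-\frac34\ln\frac{1+2e^{-\rho t}}{3}.$$

With $z=e^{-\rho t}$, its derivatives are

$$\Delta_{\rm JC}'(t)=\frac{3}{2(R+1)}+\frac{3\rho}{2}\cdot\frac{z}{1+2z}>0,\qquad \Delta_{\rm JC}''(t)=-\frac{3\rho^2}{2}\cdot\frac{z}{(1+2z)^2}<0.$$

Since $(1+2z)^2\ge8z$, we may take $F=3\rho^2/16$. The function is increasing and concave, so Theorem 4 and the Note give

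$$\operatorname{dev}(\Delta_{\rm JC},[t_0,t_1])=\frac{g_{\max}}{2A}\le\frac{3\rho^2L^2}{256A}.$$

In particular, $\Delta_{\rm JC}$ is consistent with respect to every tree in this submodel that has inter-leaf times in $[t_0,t_1]$ and $t_{\min}>3\rho^2L^2/(128A)$.

## Conclusions

When $\Delta'$ is $F$-Lipschitz, the slope of $\Delta$ over a subinterval of length $\ell$ differs from $A$ by at most $F(L-\ell)/2$. The error $g$ can therefore change by at most $F\ell(L-\ell)/2$ across that subinterval, and this quantity is largest at $\ell=L/2$. For $A>0$, centering the error and dividing by $A$ yields the bound of Doerr et al. The argument is the same however often $\Delta$ crosses its chord.

## Endnotes

ᵃ We recall that the proof in [7] also matches the two intervals by a linear change of variable, and we claim no priority for that device. The results of [6–8] are cited for credit and are not used in the proofs.

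ᵇ In [4], $t_{\min}$ is the minimum over all edges. That statement follows from the one given here.

ᶜ For an increasing $\Delta$, as assumed in [4], the condition $A>0$ only says that the denominator in the bound is nonzero.

## Appendix

### Tightness of Theorem 4

The idea is that a strip around a line, if it contains the graph of $\Delta$, also contains the chord. The horizontal width of the strip then bounds the horizontal distance between graph and chord. This is the classical three-point lower bound of uniform approximation (see [11]), with distances measured along the time axis.

**Lemma 6.** *Let $\Delta$ be continuous and nondecreasing on $[t_0,t_1]$, with $A>0$. For all $a>0$ and $b\in\mathbb R$,*

$$\frac1a\max_{t\in[t_0,t_1]}|\Delta(t)-at-b|\ \ge\ \frac1{2A}\max_{t\in[t_0,t_1]}|g(t)|. \tag{4}$$

*If $g\ge0$ throughout the interval or $g\le0$ throughout it, then equality holds for $a=A$ and $b=b^*$, so that $\operatorname{dev}(\Delta,[t_0,t_1])=(g_{\max}-g_{\min})/(2A)$.*

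*Proof.* Let $E=\max_{[t_0,t_1]}|\Delta(t)-at-b|$, and fix $t\in[t_0,t_1]$. Since $\Delta(t_0)\le\Delta(t)\le\Delta(t_1)$, the chord takes the value $\Delta(t)$ at some $t^*\in[t_0,t_1]$. From $At^*+B=\Delta(t)$ we get $t^*-t=g(t)/A$.

The chord is within $E$ of the line $ax+b$ at both endpoints, hence also at $t^*$. So both $at^*+b$ and $at+b$ are within $E$ of $\Delta(t)$. It follows that $a|g(t)|/A=a|t^*-t|\le2E$, which proves (4).

If $g$ does not change sign, then $g(t_0)=0$ gives $\max|g|=g_{\max}-g_{\min}$. The line $At+b^*$ has maximum error $\frac12(g_{\max}-g_{\min})$, so it attains equality. □

In the one-sided case, Lemma 6 says that the slope $a=A$ minimizes $\frac1a\min_b\max_t|\Delta(t)-at-b|$ over all $a>0$. This is Lemma 2.9 of [4], proved here without separating the cases $a<A$ and $a>A$.
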